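\documentclass[a4paper, 12pt]{article}
\usepackage{mathtools}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{step}{Step}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bvt}{\bm{\vartheta}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Covariate effects reveal the tail index:\\ varying coefficient models beyond the Hall class}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inference in tail index regression relies on the Hall condition, under which the slowly varying part of the tail converges at a polynomial speed. We show that covariate effects can take over much of the role of this condition. In the log-linear varying coefficient model, we multiply the Hall factor by an unknown smooth slowly varying factor. This factor obeys no second order condition and may depend on every covariate, provided that one known partial derivative of its logarithm, of order $d$ in the linear covariates, vanishes. Suppose that the covariate density is bounded above and below on a cube, that the coefficient functions are H\"older smooth, and that the coefficients of the differentiated covariates stay away from zero. Then all coefficient functions, and hence the extreme value index itself, can be estimated at a polynomial rate. We determine the minimax rate, including its logarithmic factor. For constant coefficients it is $(\log n)^d n^{-\rho/(2\rho+1)}$, where $\rho$ is the second order exponent of the Hall factor alone, and it is $n^{-1/2}$ if the Hall factor does not vary with the response. For varying coefficients, the estimation rate is also the minimax separation rate of joint tests for sparsity and constancy. If the derivative condition is dropped, or if a differentiated covariate has no effect, uniformly consistent estimation is impossible. Finally, for one linear covariate with a possibly weak effect, $d=1$ and sufficient smoothness, constancy is polynomially harder to test than sparsity.
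\end{abstract}

\bigskip

\noindent
{\it Extreme value theory, Hypothesis testing, Minimax rate, Slowly varying function, Tail index regression, Varying coefficient model}

\section{Introduction}\label{sec1}

The risk that a heavy-tailed variable $Y$ takes a very large value is summarized by the extreme value index $\gamma>0$ in
\begin{equation*}
P(Y>y)=y^{-1/\gamma}\mathcal{L}(y),
\end{equation*}
where $\mathcal{L}$ is slowly varying at infinity. Over the range of any finite sample, a slowly varying function can imitate a power of $y$. Statements about the accuracy of an estimator of $\gamma$ therefore need a further assumption. The usual one is the condition of Hall (1982), $\mathcal{L}(y)=c_0+O(y^{-\beta})$. It leads to the minimax rate $n^{-\rho/(2\rho+1)}$ with $\rho=\beta\gamma$ (Hall and Welsh 1984; see also Drees 2001, and Carpentier and Kim 2015). A single logarithmic factor in $\mathcal{L}$ violates this condition, and the estimator of Hill (1975) then converges only at a logarithmic rate.

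Tail index regression lets $\gamma$ depend on covariates. Wang and Tsai (2009) introduced the log-linear model. Partially linear, single-index and high-dimensional versions are due to Li et al.\ (2022), Yoshida (2022) and Sasaki et al.\ (2024). Ma et al.\ (2019) adopted the varying coefficient structure of Hastie and Tibshirani (1993), in which the tail index $\alpha=1/\gamma$ is
\begin{equation}\label{model}
\alpha(\bx,\bt)=\exp\{\theta_0(\bt)+\theta_1(\bt)x_1+\cdots+\theta_p(\bt)x_p\},\qquad \bx\in\mathbb{R}^p,\ \bt\in\mathbb{R}^q.
\end{equation}
Momoki and Yoshida (2022) proposed tests in this model for sparsity and constancy,
\begin{equation*}
{\rm H}_{0{\rm Z}}:\theta_j(\cdot)\equiv0\qquad\text{and}\qquad {\rm H}_{0{\rm C}}:\theta_j(\cdot)\ \text{is constant}.
\end{equation*}
Their statistic has a bias that comes from the slowly varying function. They set this bias to zero and left its treatment open. Other tests for conditional tail indices include those of de Haan and Zhou (2021), Yang (2026) and Peng et al.\ (2026), the last of whom observe that a projection can lower the order of the bias. As far as we know, the rates in all of this work are governed by a second order condition on the whole conditional slowly varying function $\mathcal{L}(y;\bx,\bt)$.

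We show that such a condition is needed for only one component of $\mathcal{L}$. The idea is as follows. At the level $\log y=z$, the data reveal the apparent tail index $\alpha(\bx,\bt)-\eps(z,\bx,\bt)$, where $\eps$ is the logarithmic derivative of $\mathcal{L}$. Suppose that one partial derivative $\partial_{\bx}^\kappa=\partial_{x_1}^{\kappa_1}\cdots\partial_{x_p}^{\kappa_p}$ removes $\eps$, apart from a term of Hall type. The same derivative does not remove $\alpha$, because
\begin{equation}\label{eigen}
\partial_{\bx}^\kappa\alpha=\theta_1^{\kappa_1}\cdots\theta_p^{\kappa_p}\,\alpha.
\end{equation}
If the right-hand side is nonzero, its growth in $\bx$ determines the slopes, and its size then determines the intercept. Thus, $\alpha$ itself can be recovered, however slowly $\eps$ tends to zero. For example, $\mathcal{L}$ may contain a factor $\mathcal{L}_1(y;x_1,\bt)\mathcal{L}_2(y;x_2,\bt)$ with unknown smooth $\mathcal{L}_1$ and $\mathcal{L}_2$. In that case, the Hall condition is imposed only on the interaction between $x_1$ and $x_2$.

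Let $d=\kappa_1+\cdots+\kappa_p$, let $s$ be the smoothness in $\bt$, and put $M=2+1/\rho$, where $\rho$ refers only to the Hall factor. Under the design and smoothness conditions of Section \ref{subsec3.1}, we obtain the following results.
\begin{itemize}
\item If the coefficients $\theta_j$ with $\kappa_j>0$ stay away from zero, the minimax rate for each coefficient function is $n^{-1/(M+q/s)}$ times an explicit power of $\log n$. Hence, the additional slowly varying factor costs at most a logarithmic factor. For $q\geq1$, the same rate is optimal for testing any compatible collection of hypotheses ${\rm H}_{0{\rm Z}}$ and ${\rm H}_{0{\rm C}}$.
\item Without the derivative condition, or without the covariate effect, no estimator is uniformly consistent.
\item Let $p=d=1$, $1\leq q<s$, and let $\eps$ be sufficiently smooth in $z$. If the effect may be arbitrarily weak, the separation rates are $n^{-1/(M+q/s)}$ for sparsity and $n^{-1/(2M)}$ for constancy, up to logarithmic factors.
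\end{itemize}

Several ingredients have precedents. Einmahl et al.\ (2016) impose a second order condition on ratios of tails, and Fithian and Wager (2015) use a shared nonparametric tail. In both papers the tail index is common to all observations. Eliminating a baseline function by covariate contrasts is standard in additive hazard models (Aalen 1989, Lin and Ying 1995) and in the proportional likelihood ratio model (Luo and Tsai 2012). When $q=0$, there is no Hall term and the additional factor is free of covariates, our model is of this kind, and we do not claim the rate $n^{-1/2}$ in that special case as new. Those models hold exactly, whereas ours holds only in the limit $y\to\infty$. The recovery of an exponential from its shifts goes back to Prony (1795). Our lower bounds build on the tail perturbations of Hall and Welsh (1984) and the mixture method in Ingster and Suslina (2003).

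Section \ref{sec2} describes the model and the estimator, and Section \ref{sec3} gives the minimax rate. Section \ref{sec4} treats hypothesis testing. Section \ref{sec5} presents examples and limitations. The proofs are collected in the Appendix.

\section{Model and method}\label{sec2}

\subsection{Varying coefficient models beyond the Hall class}\label{subsec2.1}

We observe $n$ independent copies of $(Y,\bW)$, where $Y>0$ and $\bW=(\mathbf{X},\mathbf{T})\in[0,1]^p\times[0,1]^q$ with $p\geq1$ and $q\geq0$. Write $\bw=(\bx,\bt)$ and $Z=\log Y$, and let $\alpha(\bw)$ be given by (\ref{model}) with $\bth=(\theta_0,\ldots,\theta_p)^\top$. The case $q=0$ is the model of Wang and Tsai (2009). In that case, everything that refers to $\bt$ is omitted.

We treat two formulations together. In {\it case S}, $g(z\mid\bw)$ is the survival function $P(Z>z\mid\bW=\bw)$. In {\it case D}, it is the conditional density of $Z$. We assume that, for $z\geq0$,
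\begin{equation}\label{rep}
\begin{split}
g(z\mid\bw)&=\exp\{c_0(\bw)-\Gamma(z,\bw)+r(z,\bw)\},\\
\Gamma(z,\bw)&=\alpha(\bw)z-\int_0^z\eps(v,\bw)\,{\rm d}v,
\end{split}
\end{equation}
where $\eps(z,\bw)\to0$ and $r(z,\bw)\to0$ as $z\to\infty$. This is Karamata's representation (Theorem 1.3.1 of Bingham et al.\ 1987). In either case, the conditional distribution of $Y$ is of Pareto type with extreme value index $\gamma(\bw)=1/\alpha(\bw)$. Any other known starting point can be moved to $z=0$ by rescaling $Y$.

We call $\exp(c_0+r)$ the Hall factor, and we will require $r$ to decay at a polynomial speed in $y$. The Hall class corresponds to $\eps\equiv0$. We place no restriction on the speed at which $\eps$ tends to zero. Instead, we assume that $\partial_{\bx}^\kappa\eps\equiv0$ for a known multi-index $\kappa$ of order $d\geq1$. We set $\kappa_0=0$ and $x_0=1$, and $\be_j$ denotes the $j$th unit vector.

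\subsection{Difference estimator}\label{subsec2.2}

Fix $s>0$ and an integer $\sigma\geq\max(p+2,d)$. The tuning parameters are a sample fraction $u\in(0,1]$ and four numbers $b,\tau,h_0,h\in\{1,1/2,1/4,\ldots\}$ such that $b\leq\tau\leq1/(4d)$ and $h\geq\lceil s\rceil h_0$. Divide the covariate space into cells with sides $b$ in the $\bx$ directions and $h_0$ in the $\bt$ directions. We identify a cell with its center. Any undefined quantity below is set to zero.

First, we choose thresholds from the first half of the sample. Let $k(\bw)$ be the largest integer $k\geq0$ such that a fraction at least $u$ of the observations in cell $\bw$ have $Z_i>k$.

Second, we estimate the apparent tail index from the other half. Let
\begin{equation*}
\begin{array}{lll}
I_k=(k,\infty), & V_z(Z)=I(Z>z) & \text{in case S},\\
I_k=(k,k+4], & V_z(Z)=b^{-1}K((Z-z)/b) & \text{in case D},
\end{array}
\end{equation*}
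where $K$ is a bounded kernel supported on $[-1/2,1/2]$ with $\int K=1$ and $\int v^jK(v)\,{\rm d}v=0$ for $1\leq j<\sigma$. Take the observations in cell $\bw$ with $Z_i\in I_k$. Regress $V_z(Z_i)$ by least squares on the polynomials in $\bW_i$ of degree less than $\sigma$ in each $\bx$ coordinate and less than $s$ in each $\bt$ coordinate. Let $\widehat\pi_k(z,\bw)$ be the fitted value at the center, and put
\begin{equation*}
\widehat\alpha_k(\bw)=b\sum_{z\in\mathcal{Z}_k}\log\frac{\widehat\pi_k(z,\bw)}{\widehat\pi_k(z+1,\bw)},\qquad \mathcal{Z}_k=\{k+1+jb:0\leq j<1/b\}.
\end{equation*}

Third, we take a finite difference in $\bx$:
\begin{equation}\label{diff}
\widehat D(\bx,\bt)=\tau^{-d}\sum_{0\leq\nu\leq\kappa}(-1)^{d-|\nu|}\binom{\kappa}{\nu}\widehat\alpha_{k(\bx,\bt)}(\bx+\tau\nu,\bt).
\end{equation}
All terms of (\ref{diff}) use the same threshold, so that $\eps$ cancels. Let $B_0$ be the set of $\bx$ centers in $[0,1/4]^p$ and $B_j=B_0+\be_j/2$ for $j=1,\ldots,p$. Let $\widetilde G_j(\bt)$ be the average of $\widehat D(\bx,\bt)$ over $\bx\in B_j$. By the discrete version of (\ref{eigen}), the targets of these averages are
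\begin{equation}\label{G}
G_0(\bt)=e^{\theta_0(\bt)}\Phi(\theta_1(\bt),\ldots,\theta_p(\bt)),\qquad G_j(\bt)=e^{\theta_j(\bt)/2}G_0(\bt),\quad j\geq1,
\end{equation}
where $\Phi$ is the known function
\begin{equation*}
\Phi(\mathbf{v})=\frac{1}{\#B_0}\sum_{\bx\in B_0}e^{\mathbf{v}^\top\bx}\prod_{j=1}^p\left(\frac{e^{\tau v_j}-1}{\tau}\right)^{\kappa_j}.
\end{equation*}

Fourth, we smooth in $\bt$ and invert (\ref{G}). On each dyadic cube of side $h$, let $\Pi_hf$ be the polynomial of degree less than $s$ in each coordinate that fits the values of $f$ at the $\bt$ centers by least squares. With $\widehat G_j=\Pi_h\widetilde G_j$, our estimator is
\begin{equation}\label{est}
\widehat\theta_j=2\log\frac{\widehat G_j}{\widehat G_0},\quad j=1,\ldots,p,\qquad \widehat\theta_0=\log\frac{\widehat G_0}{\Phi(\widehat\theta_1,\ldots,\widehat\theta_p)}.
\end{equation}

\subsection{Bandwidths and sample fraction}\label{subsec2.3}

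Let $\rho\in(0,\infty]$ be the exponent in (C.3) below and $M=2+1/\rho$. Put $\ell_n=\log n$ if $\rho<\infty$ and $\ell_n=1$ if $\rho=\infty$. Define
\begin{equation}\label{rate}
\bar a_n=\left\{\frac{(\log n)^{I(q>0)}}{n}\right\}^{1/(M+q/s)},\qquad a_n=\ell_n^{\,dM/(M+q/s)}\,\bar a_n.
\end{equation}
For a given accuracy $\delta$, we choose
\begin{equation}\label{tune}
u=\delta^{1/\rho},\qquad b\asymp\delta^{1/\sigma},\qquad h_0\asymp\delta^{1/s},\qquad\tau\asymp1/\ell_n.
\end{equation}
Unless stated otherwise, $\delta=\delta_n:=a_n/\ell_n^d$ and $h\asymp a_n^{1/s}$.

The choice of $\tau$ explains the logarithmic factor. If $\rho<\infty$, the thresholds $k(\bw)$ are of order $\log n$. Two covariate values then have comparable exceedance probabilities only if their tail indices differ by $O(1/\log n)$. Each difference over so short a distance multiplies the error by $\log n$.

\section{Asymptotic properties}\label{sec3}

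\subsection{Conditions}\label{subsec3.1}

Let $\|f\|_s$ be the H\"older norm on $[0,1]^q$. It is the maximum of the supremum norms of the derivatives of order less than $s$ and the H\"older constants, with exponent $s-\lceil s\rceil+1$, of those of order $\lceil s\rceil-1$. Fix a constant $A\geq p+1$.

\begin{itemize}
\item[(C.1)] The density of $\bW$ lies between $1/A$ and $A$ on $[0,1]^{p+q}$, and $\|\theta_j\|_s\leq A$ for $j=0,\ldots,p$.
\item[(C.2)] We have $\eps(z,\bw)\to0$ as $z\to\infty$, $|\eps(z,\bw)|\leq\alpha(\bw)/2$ and $\|\eps(z,\bx,\cdot)\|_s\leq A$. The partial derivatives of $\eps$ in $(z,\bx)$ up to order $\sigma$ are continuous and bounded by $A$. Moreover, $\partial_{\bx}^\kappa\eps\equiv0$.
\item[(C.3)] We have $|c_0(\bw)|\leq A$ and $|r(z,\bw)|\leq Ae^{-\rho\Gamma(z,\bw)}$. For $\rho=\infty$, this means $r\equiv0$.
\item[(C.4)] If $\kappa_j>0$, then $|\theta_j(\bt)|\geq1/A$ for all $\bt$.
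\end{itemize}
Let $\mathcal{P}$ be the class of distributions satisfying (\ref{model}), (\ref{rep}) and (C.1)--(C.3), in either case S or case D. Let $\mathcal{P}(\bth)$ be the subclass with coefficient $\bth$, and $\mathcal{P}^*$ the subclass satisfying (C.4).

Since $e^{-\Gamma(z,\bw)}\asymp P(Z>z\mid\bW=\bw)$, the condition (C.3) is the Hall condition on the probability scale. The functions $c_0$ and $r$ and the covariate density need only be measurable. The derivative condition in (C.2) becomes weaker as $\kappa$ increases. For $\kappa=\be_1$ it says that $\eps$ does not depend on $x_1$, for $\kappa=2\be_1$ that $\eps$ is affine in $x_1$, and for $\kappa=\be_1+\be_2$ that $x_1$ and $x_2$ do not interact in $\eps$. The condition (C.4) says that the differentiated covariates affect the tail index.

\subsection{Minimax rate}\label{subsec3.2}

We write $\|\bth\|_\infty=\max_j\sup_{\bt}|\theta_j(\bt)|$.

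\begin{theorem}\label{thm1}
For every $\eta>0$, there exists $C<\infty$ such that the estimator (\ref{est}) satisfies
\begin{equation*}
\limsup_{n\to\infty}\sup_{P\in\mathcal{P}^*}P\bigl(\|\widehat\bth-\bth\|_\infty>Ca_n\bigr)\leq\eta.
\end{equation*}
If $q\geq1$, then $C$ can be chosen so that the supremum is $O(1/n)$.
\end{theorem}

\begin{theorem}\label{thm2}
There exists $c>0$ such that, for each $j=0,\ldots,p$,
\begin{equation*}
\liminf_{n\to\infty}\inf_{\widetilde\theta_j}\sup_{P\in\mathcal{P}^*}P\bigl(\|\widetilde\theta_j-\theta_j\|_\infty>ca_n\bigr)\geq\frac13,
\end{equation*}
where the infimum is over all estimators. On the subclass with $\eps\equiv0$, the same bound holds with $\bar a_n$ in place of $a_n$.
\end{theorem}

Thus, $a_n$ is the minimax rate for every coefficient function, and also for $\gamma(\bx,\bt)$ in the supremum norm. Compared with the Hall class, the rate is slower by at most the logarithmic factor $a_n/\bar a_n$. For $q=0$,
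\begin{equation*}
a_n=(\log n)^dn^{-\rho/(2\rho+1)}\quad\text{if }\rho<\infty,\qquad a_n=n^{-1/2}\quad\text{if }\rho=\infty.
\end{equation*}

If $q\geq1$ and $\rho$ is known only to lie in a compact interval $[\rho_-,\rho_+]\subset(0,\infty)$, the rate is still attainable by the method of Lepskii (1991). Take a grid $\rho_-=\rho_1<\rho_2<\cdots$ with mesh $1/\log n$, and let $\widehat\bth^{(l)}$ be tuned to $\rho_l$. Select the largest $l$ such that $\|\widehat\bth^{(l)}-\widehat\bth^{(m)}\|_\infty\leq2Ca_n(\rho_m)$ for all $m\leq l$. The classes are nested, $a_n(\rho)$ decreases in $\rho$ for large $n$, and the constants in Theorem \ref{thm1} are uniform on the interval. Hence, with probability $1-O(n^{-1}\log n)$, the largest grid point $\rho_m\leq\rho$ passes this check, and the error is at most $3Ca_n(\rho_m)\asymp a_n(\rho)$.

The next result shows that neither the derivative condition nor the covariate effect can be dropped. For a constant vector $\bth^\circ$ with $\sum_j|\theta_j^\circ|\leq A-1$, let $\alpha^\circ$ be the corresponding tail index. Let $P^\circ$ be the exact Pareto model, in which $\bW$ is uniform and $P(Y>y\mid\bW=\bw)=y^{-\alpha^\circ(\bx)}$ for $y\geq1$.

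\begin{theorem}\label{thm3}
There exists $c>0$ with the following property. Let $\max_j\|\theta_j-\theta_j^\circ\|_s\leq c$. Suppose that either {\rm(i)} the requirement $\partial_{\bx}^\kappa\eps\equiv0$ is deleted from (C.2), or {\rm(ii)} $\theta_i\equiv\theta_i^\circ=0$ for some $i$ with $\kappa_i>0$. Then $P^\circ$ is a limit in total variation of distributions in $\mathcal{P}(\bth)$. In particular, no estimator of $\theta_0$ is uniformly consistent in either situation.
\end{theorem}

Situation (ii) includes the case in which no covariate affects the tail index. The information used in Theorem \ref{thm1} therefore comes from the heterogeneity of the tail index.

\section{Testing sparsity and constancy}\label{sec4}

\subsection{Joint tests}\label{subsec4.1}

Let $q\geq1$, and let $J_{\rm Z}$ and $J_{\rm C}$ be subsets of $\{0,\ldots,p\}$, not both empty. Consider the single null hypothesis that $\theta_j\equiv0$ for all $j\in J_{\rm Z}$ and $\theta_j$ is constant for all $j\in J_{\rm C}$. The supremum distance from $\bth$ to this hypothesis is
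\begin{equation*}
\Delta(\bth)=\max\left\{\max_{j\in J_{\rm Z}}\|\theta_j\|_\infty,\ \max_{j\in J_{\rm C}}\frac{\sup\theta_j-\inf\theta_j}{2}\right\}.
\end{equation*}
For a class $\mathcal{Q}$ and $\zeta>0$, define the minimax risk of testing as
\begin{equation*}
R_n(\mathcal{Q},\zeta)=\inf_{\psi}\left\{\sup_{P\in\mathcal{Q}:\,\Delta(\bth)=0}E_P[\psi]+\sup_{P\in\mathcal{Q}:\,\Delta(\bth)\geq\zeta}E_P[1-\psi]\right\},
\end{equation*}
where $\psi$ ranges over all tests.

\begin{theorem}\label{thm4}
Let $q\geq1$ and $\kappa_j=0$ for all $j\in J_{\rm Z}$, and let $C$ be the constant in the last statement of Theorem \ref{thm1}. Uniformly over $\mathcal{P}^*$, the test that rejects when $\Delta(\widehat\bth)>Ca_n$ has Type I error $O(1/n)$, and Type II error $O(1/n)$ if $\Delta(\bth)>2Ca_n$. Conversely, $R_n(\mathcal{P}^*,ca_n)\to1$ for some $c>0$.
\end{theorem}

The restriction on $J_{\rm Z}$ makes the null hypothesis compatible with (C.4). No bias is assumed to be zero here: the part caused by $\eps$ cancels, and the part caused by $r$ is included in the critical value. The test is conservative, and $C$ depends on $A$. Replacing $C$ by $\log\log n$ removes this dependence at the cost of the same factor in the separation.

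\subsection{Weak covariate effects}\label{subsec4.2}

To test whether the differentiated covariate has any effect, we must give up (C.4). The two hypotheses then behave differently.

\begin{theorem}\label{thm5}
Let $p=d=1$ and $q\geq1$. There exist constants $c,C>0$ such that the following hold.
\begin{itemize}
\item[{\rm(a)}] For ${\rm H}_{0{\rm Z}}:\theta_1\equiv0$, we have $R_n(\mathcal{P},Ca_n)\to0$ and $R_n(\mathcal{P},c\bar a_n)\to1$.
\item[{\rm(b)}] For ${\rm H}_{0{\rm C}}:\theta_1$ is constant, we have $R_n(\mathcal{P},\zeta_n)\to1$ whenever $\zeta_n=o(n^{-1/(2M)})$. If $q/s+2/\sigma<1$, then $R_n(\mathcal{P},Cn^{-1/(2M)}\log n)\to0$.
\end{itemize}
\end{theorem}

For example, let $q=1$, $s=2$, $\rho=1$ and $\sigma=5$. Up to logarithmic factors, the separation rate is $n^{-2/7}$ for sparsity and $n^{-1/6}$ for constancy. The reason is that, for small $\theta_1$,
\begin{equation*}
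\alpha(x,\bt)=e^{\theta_0(\bt)}+e^{\theta_0(\bt)}\theta_1(\bt)x+O(\theta_1(\bt)^2).
\end{equation*}
The first term is confounded with $\eps$. The second shows whether $\theta_1$ vanishes, but its variation in $\bt$ may come from $\theta_0$ or from $\theta_1$. Only the quadratic term distinguishes between these explanations.

The test in (a) rejects when $\|\widehat G_0\|_\infty$ exceeds a multiple of $a_n$. The test in (b) uses (\ref{tune}) with $\delta=n^{-1/M}$. Let $G_j^{\bvt}$ be (\ref{G}) evaluated at $\bvt=(\vartheta_0(\cdot),\vartheta_1)$. We accept ${\rm H}_{0{\rm C}}$ if there are a function $\vartheta_0$ with $\|\vartheta_0\|_s\leq A$ and a constant $\vartheta_1\in[-A,A]$ such that
\begin{equation}\label{accept}
\|\Pi_h(\widetilde G_j-G_j^{\bvt})\|_\infty\leq n^{-1/M}(\log n)^2h^{-q/2}
\end{equation}
for $j=0,1$ and all dyadic $h$ with $\lceil s\rceil h_0\leq h\leq1$.

\section{Examples}\label{sec5}

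In each example, $A$ is taken to be sufficiently large.

\begin{example}[Hall class]
If $\mathcal{L}(y;\bw)=e^{c_0(\bw)}\{1+O(y^{-\beta(\bw)})\}$ uniformly in $\bw$, with $c_0$ bounded and $\inf\beta>0$, then (C.2) and (C.3) hold in case S, after rescaling $Y$, with $\eps\equiv0$, any $\kappa$ and $\rho=\inf\beta\gamma$.
\end{example}

\begin{example}[Log-gamma response]
Let $\log Y$ be gamma distributed with rate $\alpha(\bw)$ and a smooth positive shape $m(\bw)$ such that $\partial_{\bx}^\kappa m\equiv0$. The Hall condition fails wherever $m\neq1$. After dividing $Y$ by a large constant $e^{z_0}$, case D holds with $\eps(z,\bw)=\{m(\bw)-1\}/(z+z_0)$ and $\rho=\infty$. Under (C.1) and (C.4), the estimator attains the ordinary regression rate $(\log n/n)^{s/(2s+q)}$, or $n^{-1/2}$ if $q=0$. It makes no use of the gamma form.
\end{example}

\begin{example}[Omitted covariate]
Suppose that, given $\bW$ and an unobserved variable $V$ independent of $\bW$, the survival function is $y^{-\alpha(\bw)-V}\mathcal{L}(y;\bw)$ with $\mathcal{L}$ as in Example 1. Let $0\leq V\leq\inf\alpha/2$, with zero in the support of $V$. The observed tail has the additional slowly varying factor $E[y^{-V}]$. If $P(V=0)=0$, this factor tends to zero and the Hall condition fails. Here, $\eps(z)=-E[Ve^{-zV}]/E[e^{-zV}]$ is free of $\bw$ and has bounded derivatives of every order. Since $\Gamma\leq3\alpha z/2$, case S holds with any $\kappa$ and $\rho=(2/3)\inf\beta\gamma$, whatever the distribution of $V$.
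\end{example}

The method relies on the log-linear form (\ref{model}). If $\alpha$ were linear in $\bx$, its intercept would be confounded with $\eps$. The method also needs $\kappa$ and a lower bound on $\rho$. It does not cover a general dependence of $\eps$ on $\bx$, and by Theorem \ref{thm3} no method can do so uniformly. We have not studied the finite sample performance of the estimator.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Below, $c$ and $C$ are positive constants that may change from line to line. They depend only on $p,q,s,\sigma,\kappa,\rho,A,K$ and the constants in the tuning rules. The sample size is assumed to be sufficiently large.

We first record the properties of $\Pi_h$. After rescaling a cube to $[0,1]^q$, the normalized Gram matrix of the fit is nonsingular whenever $h/h_0\geq\lceil s\rceil$, and it has a nonsingular limit as $h/h_0\to\infty$. Hence, each coefficient of the fitted polynomial is a linear combination of the data with weights $O((h_0/h)^q)$. Because the fit reproduces Taylor polynomials,
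\begin{equation}\label{Pi}
\|\Pi_hf\|_\infty\leq C\|f\|_\infty,\qquad\|\Pi_hf-f\|_\infty\leq C\|f\|_sh^s.
\end{equation}
For $q=0$, $\Pi_h$ is the identity and $h^q=h_0^q=1$. The following lemma does not use (C.4).

\begin{lemma}\label{lem1}
Let the tuning parameters satisfy (\ref{tune}), where $\delta$ is at most a fixed negative power of $n$ and
\begin{equation}\label{size}
Nb\geq\delta^{-1}\log n,\qquad N:=nub^ph_0^q.
\end{equation}
Then, for every $P\in\mathcal{P}$, every admissible $h$ and every $\lambda\geq1$,
\begin{equation*}
\max_{0\leq j\leq p}\|\Pi_h(\widetilde G_j-G_j)\|_\infty\leq C\ell_n^d\left\{\delta+\sqrt{\frac{\lambda}{nuh^q}}\right\}
\end{equation*}
with probability at least $1-Ch^{-q}e^{-\lambda}-Cn^{-2}$.
\end{lemma}

\begin{proof}
By (\ref{size}), we have $\delta\geq1/n$, $N$ is at least a positive power of $n$, and the estimator involves $O(b^{-p-1}h_0^{-q})=O(n)$ triples $(\bw,\nu,z)$. We say that a statement holds {\it with high probability} if it holds for all these triples simultaneously with probability $1-O(n^{-2})$.

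\begin{step}
We locate the thresholds. The conditions (C.1)--(C.3) give
\begin{equation}\label{Gamma}
\begin{gathered}
c\leq\partial_z\Gamma\leq C,\qquad P(Z>k\mid\bw)\asymp P(Z\in I_k\mid\bw)\asymp e^{-\Gamma(k,\bw)},\\
|\Gamma(z,\bw)-\Gamma(z,\bw')|\leq Cz\bigl(|\bx-\bx'|+|\bt-\bt'|^{\min(s,1)}\bigr).
\end{gathered}
\end{equation}
In particular, $\Gamma(k,\cdot)$ varies by $o(1)$ within a cell if $k=O(\ell_n)$. Let $k^+$ be the smallest integer with $\Gamma(k^+,\bw)\geq\log(1/u)+C_1$. If $\log(1/u)\geq C_1$, let $k^-$ be the largest integer with $\Gamma(k^-,\bw)\leq\log(1/u)-C_1$. Both are $O(\ell_n)$. For a large constant $C_1$, the exceedance probability in cell $\bw$ is at most $u/2$ at $k^+$ and at least $2u$ at $k^-$.

By Chernoff's inequality, with high probability, the number of observations in the cell is of order $N/u$, and $k^-\leq k(\bw)<k^+$. If $k^-$ is not defined, we use $\Gamma\geq0$ in place of the lower bound. Since $k(\bw)\tau\leq C$, it follows from (\ref{Gamma}) that
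\begin{equation}\label{level}
e^{-\Gamma(k(\bw),\bw'')}\asymp u
\end{equation}
for every point $\bw''$ of each cell $(\bx+\tau\nu,\bt)$, $0\leq\nu\leq\kappa$. From now on, we condition on a first half of the sample for which (\ref{level}) holds.
\end{step}

\begin{step}
We expand one local fit. Fix $\nu$ and $\bw$, and write $k=k(\bw)$ and $\bw'=(\bx+\tau\nu,\bt)$. For $z\in[k,k+4]$, define
\begin{equation*}
\pi_k(z,\cdot)=\frac{e^{-\Gamma(z,\cdot)}}{e^{-\Gamma(k,\cdot)}}\ \text{ in case S},\qquad \pi_k(z,\cdot)=\frac{e^{-\Gamma(z,\cdot)}}{\int_k^{k+4}e^{-\Gamma(v,\cdot)}\,{\rm d}v}\ \text{ in case D}.
\end{equation*}
This function involves only integrals of $\alpha-\eps$ over subintervals of $[k,k+4]$. Thus, uniformly in $k$, it is bounded away from zero, has bounded derivatives up to order $\sigma$ in $(z,\bx)$, and has bounded norm $\|\cdot\|_s$ in $\bt$.

By (C.3) and (\ref{level}), $|r|\leq C\delta$ in the cell for $z\geq k$. The factor $e^{c_0}$ cancels on conditioning on $Z\in I_k$. Using the moment conditions on $K$ and $b^\sigma\asymp\delta$ in case D, we obtain
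\begin{equation*}
E[V_z(Z_i)\mid\bW_i,Z_i\in I_k]=\pi_k(z,\bW_i)+O(\delta),\qquad z\in[k+1,k+3].
\end{equation*}
On the cell, $\pi_k(z,\cdot)$ is within $C(b^\sigma+h_0^s)\leq C\delta$ of a polynomial of the fitted type. Indeed, the tensor product interpolation operators $\mathcal{I}_{\bx}$ and $\mathcal{I}_{\bt}$ are bounded and reproduce Taylor polynomials, and $1-\mathcal{I}_{\bx}\mathcal{I}_{\bt}=(1-\mathcal{I}_{\bx})+\mathcal{I}_{\bx}(1-\mathcal{I}_{\bt})$.

Rescale the cell to the unit cube. By (C.1), (\ref{Gamma}) and (\ref{level}), all eigenvalues of the expected Gram matrix are of order $N$. By Bernstein's inequality, the entries deviate from their expectations by $O(\sqrt{N\log n})=o(N)$ with high probability. On this event,
\begin{equation*}
\widehat\pi_k(z,\bw')=\sum_il_iV_z(Z_i),
\end{equation*}
where the sum has at most $CN$ terms, $|l_i|\leq C/N$, and the $l_i$ do not depend on $z$.

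For fixed $\nu$, different cells $\bw$ give different cells $\bw'$, so each observation is used with at most one threshold. Let $\mathcal{F}_\nu$ be generated by the first half of the sample, all covariates, and the corresponding indicators $I(Z_i\in I_k)$. The weights and the event above are $\mathcal{F}_\nu$-measurable. Given $\mathcal{F}_\nu$, the selected $Z_i$ are independent. With $\xi_{iz}=V_z(Z_i)-E[V_z(Z_i)\mid\mathcal{F}_\nu]$, we have
\begin{equation}\label{piexp}
\widehat\pi_k(z,\bw')=\pi_k(z,\bw')+\sum_il_i\xi_{iz}+O(\delta).
\end{equation}
\end{step}

\begin{step}
We linearize the logarithm. Both $|\xi_{iz}|$ and its conditional variance are at most $C/b$. By Bernstein's inequality and (\ref{size}), with high probability,
\begin{equation*}
\Bigl|\sum_il_i\xi_{iz}\Bigr|\leq C\sqrt{\frac{\log n}{Nb}}\leq C\sqrt\delta.
\end{equation*}
The quadratic term in the expansion of the logarithm of (\ref{piexp}) is therefore $O(\delta)$. Since $\log\{\pi_k(z,\cdot)/\pi_k(z+1,\cdot)\}=\Gamma(z+1,\cdot)-\Gamma(z,\cdot)$, we obtain
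\begin{equation}\label{alphaexp}
\widehat\alpha_k(\bw')=\alpha(\bw')-\bar\eps_k(\bw')+\sum_il_iU_i+O(\delta),
\end{equation}
where
\begin{equation*}
\bar\eps_k=b\sum_{z\in\mathcal{Z}_k}\int_z^{z+1}\eps(v,\cdot)\,{\rm d}v,\qquad U_i=b\sum_{z\in\mathcal{Z}_k}\left\{\frac{\xi_{iz}}{\pi_k(z,\bw')}-\frac{\xi_{i,z+1}}{\pi_k(z+1,\bw')}\right\}.
\end{equation*}
Given $\mathcal{F}_\nu$, the $U_i$ are independent and centered. They satisfy $|U_i|\leq C$. This is clear in case S, and in case D it holds because only a bounded number of the $V_z(Z_i)$ are nonzero.
\end{step}

\begin{step}
We take differences and averages. The finite difference in (\ref{diff}) of a function $f$ is an average of values of $\partial_{\bx}^\kappa f$. By (C.2), it vanishes for $f=\bar\eps_k$, because $k$ is the same in all terms. For $f=\alpha$, it equals $\alpha(\bw)\prod_j\{(e^{\tau\theta_j}-1)/\tau\}^{\kappa_j}$, whose average over $B_j$ is $G_j(\bt)$. The remainders in (\ref{alphaexp}) contribute $O(\tau^{-d}\delta)$ to $\Pi_h(\widetilde G_j-G_j)$ by (\ref{Pi}).

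For the stochastic term, fix $j$, $\nu$, a cube of side $h$ and one coefficient of the polynomial on that cube. The contribution is $\tau^{-d}$ times a weighted sum of at most $Cnuh^q$ variables $U_i$. Each weight is bounded by
\begin{equation*}
Cb^p(h_0/h)^q/N=C/(nuh^q).
\end{equation*}
By Hoeffding's inequality given $\mathcal{F}_\nu$, the sum exceeds $C\sqrt{\lambda/(nuh^q)}$ in absolute value with probability at most $2e^{-\lambda}$. A union bound over the $O(h^{-q})$ choices, together with $\tau\asymp1/\ell_n$, completes the proof.\qedhere
\end{step}
\end{proof}

\begin{proof}[Proof of Theorem~{\upshape\ref{thm1}}]
For $\delta=\delta_n$ and $h\asymp a_n^{1/s}$, the definition (\ref{rate}) gives
\begin{equation}\label{balance}
nuh^q\delta_n^2\asymp n\delta_n^Ma_n^{q/s}=(\log n)^{I(q>0)}.
\end{equation}
Hence, $Nb\delta_n\geq c\,\ell_n^{-dq/s}\delta_n^{(p+1)/\sigma-1}$. This grows like a power of $n$ because $\sigma>p+1$, so (\ref{size}) holds.

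The derivatives of $\Phi$ are bounded on compact sets, uniformly in $n$, so $\|G_j\|_s\leq C$. Apply Lemma \ref{lem1} with $\lambda$ a large multiple of $\log n$ if $q\geq1$, and a large constant depending on $\eta$ if $q=0$. With (\ref{Pi}) and (\ref{balance}), it yields
\begin{equation}\label{Gbound}
\max_j\|\widehat G_j-G_j\|_\infty\leq C(\ell_n^d\delta_n+h^s)\leq Ca_n
\end{equation}
with the required probability, uniformly over $\mathcal{P}$. Under (C.4), $|\Phi(\theta_1,\ldots,\theta_p)|$ and all $|G_j|$ are bounded away from zero. The map in (\ref{est}) sends $(G_0,\ldots,G_p)$ to $\bth$ and is uniformly Lipschitz in a fixed neighborhood of this point. The theorem follows.
\end{proof}

All lower bounds are derived from one construction. For fixed $n$, replacing $\mathcal{P}(\bth)$ by its closure in total variation does not change the supremum or infimum of the expectation of any test. We may therefore use distributions in the closure.

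\begin{lemma}\label{lem2}
There exists $c_*>0$ with the following property. Let $\bth^\circ$ and $P^\circ$ be as in Section \ref{subsec3.2}, and let $\max_j\|\theta_j\|_s\leq A$. Let $\eps$ satisfy (C.2) with $A/2$ in place of $A$, except that it need not tend to zero. Put $Q=\alpha-\alpha^\circ-\eps$. Suppose that, for some $L\geq0$ and $\delta\geq0$,
\begin{equation*}
(1+L)\sup|Q|\leq c_*,\qquad|Q(z,\bw)|\leq\delta\{1+|\alpha^\circ(\bx)z-L|\}^d,
\end{equation*}
and that either $L=0$, or $\rho<\infty$ and $\delta e^{\rho L}\leq c_*$. Then the closure of $\mathcal{P}(\bth)$ contains a distribution $P$ with uniform $\bW$ such that
\begin{equation*}
\chi^2\bigl(P(\cdot\mid\bw),P^\circ(\cdot\mid\bw)\bigr)\leq C\delta^2e^{-L},
\end{equation*}
and the two conditional distributions coincide if $Q(\cdot,\bw)\equiv0$. If $\eps\equiv0$, then $P$ belongs to the subclass with $\eps\equiv0$.
\end{lemma}

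\begin{proof}
Let $g^\circ=\exp(c_0^\circ-\alpha^\circ z)$ be the function $g$ under $P^\circ$, so that $|c_0^\circ|\leq A-1$. Put $z_{\bw}=L/\alpha^\circ(\bx)$ and
\begin{equation*}
H(z,\bw)=-I(z>z_{\bw})\int_{z_{\bw}}^zQ(v,\bw)\,{\rm d}v,\qquad g=g^\circ e^H/J.
\end{equation*}
Here, $J=1$ in case S and $J(\bw)=\int_0^\infty g^\circ e^H\,{\rm d}z=1+O(c_*)$ in case D. In case S, $g$ is a survival function, because its hazard rate is $\alpha^\circ$ below $z_{\bw}$ and $\alpha-\eps\geq\alpha/2$ above it.

Since $\Gamma=\alpha^\circ z+\int_0^zQ$, the representation (\ref{rep}) holds with
\begin{equation*}
c_0=c_0^\circ-\log J+\int_0^{z_{\bw}}Q,\qquad r=-I(z\leq z_{\bw})\int_z^{z_{\bw}}Q.
\end{equation*}
We have $|c_0|\leq A-1+Cc_*$. If $L=0$, then $r\equiv0$. Otherwise, for $z\leq z_{\bw}$, we have $|\Gamma-\alpha^\circ z|\leq Cc_*$ and
\begin{equation*}
|r|\leq C\delta(1+L-\alpha^\circ z)^{d+1}\leq C\delta e^{\rho(L-\alpha^\circ z)}\leq Cc_*e^{-\rho\Gamma}.
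\end{equation*}
Thus, (C.3) holds for small $c_*$.

If $\eps$ does not tend to zero, replace it by $\eps(z,\bw)\chi_0(z/R)$, where $\chi_0$ is a smooth function with values in $[0,1]$ that equals one on $[0,1]$ and zero on $[2,\infty)$. Keep $c_0$ and $r$, and renormalize in case D. For large $R$, the new distribution lies in $\mathcal{P}(\bth)$. It converges to $P$ in total variation as $R\to\infty$, because both put mass $O(e^{-cR})$ on $\{Z>R\}$.

The conditional likelihood ratio is $e^H\{1+I(z>z_{\bw})Q/\alpha^\circ\}$ in case S and $e^H/J$ in case D. In case D, the divergence is at most $CE^\circ[(e^H-1)^2\mid\bw]$. For $v=\alpha^\circ z-L>0$, we have $|H|\leq C\delta(1+v)^{d+1}$, and also $|H|\leq v/4$ for small $c_*$. In both cases, the divergence is therefore at most
\begin{equation*}
C\delta^2\int_0^\infty(1+v)^{2d+2}e^{v/2}e^{-L-v}\,{\rm d}v\leq C\delta^2e^{-L}.\qedhere
\end{equation*}
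\end{proof}

\begin{proof}[Proof of Theorem~{\upshape\ref{thm2}}]
Take $\theta_i^\circ=I(\kappa_i>0)$ for $i=0,\ldots,p$. Let $a_*$ be $\bar a_n$ or $a_n$, and let $a=c_1a_*$ for a small constant $c_1$. Divide $[0,1]^q$ into $h^{-q}$ cubes of side $h\asymp a_*^{1/s}$. For each cube, let $a(\bt)$ be a rescaled smooth bump supported in its interior, with range $[0,a]$ and $\|a(\cdot)\|_s\leq Cc_1$. For $q=0$, let $a(\bt)=a$. The coefficient $\bth=\bth^\circ+a(\bt)\be_j$ satisfies (C.1) and (C.4), and
\begin{equation}\label{pert}
\alpha-\alpha^\circ=a(\bt)x_j\alpha^\circ+O(a(\bt)^2).
\end{equation}

\begin{step}\label{stepHall}
Let $a_*=\bar a_n$, $\eps\equiv0$ and $e^{-L}=\bar a_n^{1/\rho}$. Lemma \ref{lem2} applies with $\delta=Ca$, and (\ref{rate}) gives
\begin{equation}\label{info}
nh^q\delta^2e^{-L}\leq Cc_1^2(\log n)^{I(q>0)}.
\end{equation}
This construction serves for the subclass with $\eps\equiv0$. It also covers $\rho=\infty$, where $a_n=\bar a_n$ and $L=0$.
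\end{step}

\begin{step}
Let $\rho<\infty$, $a_*=a_n$ and $e^{-L}=\delta_n^{1/\rho}$, so that $L\asymp\log n$. We choose $\eps$ to cancel (\ref{pert}) to order $d$ along the surface $\alpha^\circ(\bx)z=L$. Put $v=\log\{\alpha^\circ(\bx)z/L\}$, which is affine in $\bx$ with gradient $(\theta_1^\circ,\ldots,\theta_p^\circ)$. Let $\chi_1$ be smooth, compactly supported in $(0,\infty)$ and equal to one on $[e^{-A}/2,2e^A]$. Define $\eps(z,\bw)=a(\bt)\Psi(z,\bx)$, where
\begin{equation*}
\Psi(z,\bx)=\chi_1(z/L)\,\frac{L}{z}\left\{x_j\sum_{i=0}^{d-1}\frac{v^i}{i!}-\kappa_j\frac{v^d}{d!}\right\}.
\end{equation*}
Because $\theta_i^\circ=1$ whenever $\kappa_i>0$, the derivative $\partial_{\bx}^\kappa$ of each of the two terms in braces equals $\kappa_j$. Hence, $\partial_{\bx}^\kappa\eps\equiv0$. Moreover, $\Psi$ is a fixed smooth function of $(z/L,\bx)$ with compact support, so the other requirements on $\eps$ hold for small $c_1$.

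We have $x_j\alpha^\circ=x_j(L/z)e^v$. If $z/L\in[e^{-A}/2,2e^A]$, Taylor's theorem gives
\begin{equation*}
|x_j\alpha^\circ-\Psi|\leq C|v|^d\leq C|\alpha^\circ z/L-1|^d.
\end{equation*}
The last bound also holds for the other values of $z$, where $|\alpha^\circ z/L-1|\geq1/2$ and $\Psi$ is bounded. By (\ref{pert}) and $aL^d\to0$,
\begin{equation*}
\sup|Q|\leq Ca,\qquad|Q|\leq CaL^{-d}(1+|\alpha^\circ z-L|)^d.
\end{equation*}
Lemma \ref{lem2} applies with $\delta=CaL^{-d}\leq Cc_1\delta_n$. By (\ref{balance}), the bound (\ref{info}) holds again.
\end{step}

\begin{step}\label{stepmix}
In either construction, let $P_l$ be the distribution obtained from the $l$th cube. Its likelihood ratio with respect to $P^\circ$ equals one outside that cube. Under $P^\circ$, the likelihood ratios for different cubes are therefore uncorrelated, for one observation and hence for the whole sample. By (\ref{info}),
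\begin{equation*}
\chi^2\Bigl(h^q\sum_lP_l^{\otimes n},(P^\circ)^{\otimes n}\Bigr)\leq h^q\left[\exp\{Cc_1^2(\log n)^{I(q>0)}\}-1\right].
\end{equation*}
For small $c_1$, this tends to zero if $q\geq1$, and is at most $1/9$ if $q=0$. Thus, for large $n$, the error probabilities of any test between $P^\circ$ and the mixture sum to at least $2/3$. An estimator with error less than $a/2$ distinguishes these two cases. The theorem follows with $c=c_1/3$.\qedhere
\end{step}
\end{proof}

\begin{proof}[Proof of Theorem~{\upshape\ref{thm3}}]
Take $\eps(z,\bw)=\alpha(\bw)-\alpha^\circ(\bx)$. For small $c$, it satisfies the bounds required in Lemma \ref{lem2}. In situation (ii), it does not depend on $x_i$, so $\partial_{\bx}^\kappa\eps\equiv0$. In situation (i), this identity is not required. We have $Q\equiv0$, and the construction with $L=\delta=0$ gives $P=P^\circ$. For the last statement, let $\bth$ differ from $\bth^\circ$ by $c$ in the intercept only.
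\end{proof}

\begin{proof}[Proof of Theorem~{\upshape\ref{thm4}}]
Since $|\Delta(\widehat\bth)-\Delta(\bth)|\leq\|\widehat\bth-\bth\|_\infty$, the error bounds follow from Theorem \ref{thm1}. For the converse, use the proof of Theorem \ref{thm2} with some $j\in J_{\rm Z}\cup J_{\rm C}$. The vector $\bth^\circ$ satisfies the null hypothesis, each alternative has $\Delta(\bth)\geq c_1a_n/2$, and the divergence in Step \ref{stepmix} tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem~{\upshape\ref{thm5}}]
For $p=d=1$, we have $|\Phi(v)|\asymp|v|$ on $[-A,A]$, so $|G_0(\bt)|\asymp|\theta_1(\bt)|$. The upper bound in (a) follows from (\ref{Gbound}), which does not use (C.4). The lower bound in (a) follows from Steps \ref{stepHall} and \ref{stepmix} with $\bth^\circ=\mathbf{0}$ and $j=1$. It remains to prove (b).

\begin{step}
For the lower bound, let $\mu=c_1n^{-1/(2M)}$ and $\phi(\bt)=c_2t_1$, where $c_2>0$ is small and fixed. Take
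\begin{equation*}
\bth^\circ=(0,\mu)^\top,\qquad\bth=(-\phi,\mu e^\phi)^\top,\qquad\eps=e^{-\phi}-1.
\end{equation*}
Then $\bth^\circ$ satisfies the null hypothesis, $\Delta(\bth)=\mu(e^{c_2}-1)/2$, and
\begin{equation*}
Q=e^{-\phi}\{\exp(\mu e^\phi x)-1\}-(e^{\mu x}-1)=O(\mu^2).
\end{equation*}
For small $c_1$, Lemma \ref{lem2} applies with $\delta=C\mu^2$ and $e^{-L}=n^{-1/(\rho M)}$. We have $n\delta^2e^{-L}\leq Cc_1^4$, so the divergence between the two samples is at most $\exp(Cc_1^4)-1$. If $\zeta_n=o(n^{-1/(2M)})$, then $\Delta(\bth)\geq\zeta_n$ for large $n$. Since $c_1$ can be arbitrarily small, $R_n(\mathcal{P},\zeta_n)\to1$.
\end{step}

\begin{step}
For the upper bound, let $\delta=n^{-1/M}$ and $\zeta=\sqrt\delta\log n$. Then $nu=\delta^{-2}$ and $Nb\delta\asymp\delta^{q/s+2/\sigma-1}$, so (\ref{size}) holds. Apply Lemma \ref{lem1} with $\lambda=C\log n$ to each of the $O(\log n)$ admissible values of $h$. With probability $1-O(1/n)$,
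\begin{equation*}
\|\Pi_h(\widetilde G_j-G_j)\|_\infty\leq\zeta^2h^{-q/2}\qquad\text{for all $h$ and $j=0,1$}.
\end{equation*}
On this event, the test (\ref{accept}) accepts a true null hypothesis. On the same event, acceptance with some $\bvt$ implies
\begin{equation}\label{close}
\|\Pi_h(G_j-G_j^{\bvt})\|_\infty\leq2\zeta^2h^{-q/2}\qquad\text{for all $h$ and $j=0,1$}.
\end{equation}
It therefore suffices to show that (\ref{close}) implies $\|\theta_1-\vartheta_1\|_\infty\leq C\zeta$.
\end{step}

\begin{step}
Take $h\asymp\zeta^{1/s}$. Since $q<s$, (\ref{Pi}) and (\ref{close}) give
\begin{equation}\label{crude}
\|G_j-G_j^{\bvt}\|_\infty\leq C(\zeta+\zeta^{2-q/(2s)})\leq C\zeta.
\end{equation}
Put $\mu=|\vartheta_1|$, and let $C_2$ be a large constant. If $\mu\leq C_2\zeta$, then $|\theta_1|\leq C|G_0|\leq C\zeta$, and the claim holds. Suppose that $\mu>C_2\zeta$. Then $|G_0|\asymp|\theta_1|\asymp\mu$ by (\ref{crude}). Consider
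\begin{equation*}
F=(G_1-G_1^{\bvt})-e^{\vartheta_1/2}(G_0-G_0^{\bvt})=G_0\,(e^{\theta_1/2}-e^{\vartheta_1/2}).
\end{equation*}
Since $|F|\asymp\mu|\theta_1-\vartheta_1|$, we need to prove that $\|F\|_\infty\leq C\mu\zeta$. If $\mu$ exceeds a fixed constant $\mu_0>0$, this follows from (\ref{crude}).

Now let $\mu\leq\mu_0$. We have $\Phi(0)=0$ and $\Phi'(0)=1$, and the derivatives of $\Phi$ are bounded uniformly in $n$. Thus, in a fixed neighborhood of zero, $\Phi$ has an inverse with uniformly bounded derivatives. For small $\mu_0$, we can define
\begin{equation*}
\theta_1^*=\Phi^{-1}(e^{-\theta_0}G_0^{\bvt}),\qquad F^*=G_0^{\bvt}\,(e^{\theta_1^*/2}-e^{\vartheta_1/2}).
\end{equation*}
Because $\vartheta_1$ is constant, $\|G_0^{\bvt}\|_s\leq C\mu$. Consequently, $\|\theta_1^*\|_s\leq C\mu$ and $\|F^*\|_s\leq C\mu^2$. Since $\theta_1=\Phi^{-1}(e^{-\theta_0}G_0)$, the bound (\ref{crude}) gives $\|\theta_1-\theta_1^*\|_\infty\leq C\zeta$, and hence $\|F-F^*\|_\infty\leq C\mu\zeta$. By (\ref{Pi}) and (\ref{close}),
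\begin{equation*}
\|F\|_\infty\leq\|\Pi_hF\|_\infty+\|F-\Pi_hF\|_\infty\leq C(\zeta^2h^{-q/2}+\mu^2h^s+\mu\zeta).
\end{equation*}
Choose $h\asymp(\zeta/\mu)^{1/s}$, which is admissible because $\delta=o(\zeta)$ and $\zeta<\mu\leq\mu_0$. The right-hand side is then at most $C\{\zeta^2(\mu/\zeta)^{q/(2s)}+\mu\zeta\}\leq C\mu\zeta$.\qedhere
\end{step}
\end{proof}

\end{document}
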